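# Active Anomaly Detection from the Two Most Likely Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for $L$ anomalous processes among $M$ independent heterogeneous ones, $K$ of which are probed at a time. The distributions are known and the log-likelihood ratios have finite variance. Existing rank-based policies read further down the ranking as $K$ grows, and for some values of $K$ they either randomize or lose optimality. We show that neither is necessary. For all $1\le K,L<M$, a fixed table that maps the identities of the two most likely hypotheses to a set of $K$ processes attains the optimal Bayes risk to first order as the sampling cost vanishes. Its selections use no randomization, counters or likelihood values. Such a table also exists under any matroid probing constraint, if there is one anomaly or if the number of anomalies is only known to lie between two distinct bounds. The result does not extend to general active hypothesis testing: in a Gaussian problem with five hypotheses, every such table misses Chernoff's rate.

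***Index Terms***: Active hypothesis testing, anomaly detection, ordering rules, cycle lemma, matroids.

## I. Introduction

Targets are hidden in some of $M$ cells. A probe of cell $k$ returns a sample from $g_k$ if the cell holds a target and from $f_k$ if it is empty. A searcher probes $K$ cells per time step and wants to locate the targets quickly and reliably.

Huang, Cohen and Zhao [1] proposed for this problem the deterministic DGFi policy, which ranks the cells by their sum log-likelihood ratios (LLRs). With one target and one probe, DGFi needs only the names of the first two cells in the ranking. With $K$ probes it reads the first $K+1$ names, and it is then asymptotically optimal except at up to three values of $K$. At those values the target should be probed a fraction of the time, whereas DGFi eventually probes it always or never.

We ask how much of the ranking an optimal deterministic rule has to see. One might expect the answer to grow with $K$, since $K$ cells must be chosen and probes spent on cells that are already well resolved are wasted. It does not.

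### A. Main Results

Call a test *top-two* if its selection is a fixed deterministic function of the most likely and the second most likely hypotheses, and it stops when the likelihood ratio between them crosses a threshold. Under the assumptions of Section II, we prove the following.

1. For all $1\le K,L<M$, an explicit top-two test is asymptotically optimal (Theorem 1). With one target, it sees only the names of the two highest-ranked cells. There are no exceptional values of $K$.
2. Suppose instead that the probed set must be independent in a loopless matroid. An asymptotically optimal top-two test still exists for one target, and for a number of targets known only to lie between two distinct bounds (Theorem 2).

We also give an active testing problem with five hypotheses and four Gaussian experiments in which no top-two test attains Chernoff's rate (Theorem 3).

Our construction draws the optimal probing frequencies as arcs of a circle. When a cell falls behind, the test probes all cells whose arcs cover the starting point of its arc. The cycle lemma shows that no group of lagging cells can then advance too slowly. A cell that must be probed all the time serves as a clock, and its position in the ranking divides the remaining probes between targets and empty cells.

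All our optimality statements are first-order. We make no claim about performance at a fixed sampling cost.

### B. Related Work

Chernoff's test [2], extended in [3], sees only the most likely hypothesis but randomizes. Chernoff also considered a deterministic alternative and showed by example that it can fail [2, Sec. 7]. That example concerns one rule, while Theorem 3 excludes all top-two tables.

Deterministic rank-based search was analyzed for homogeneous cells in [4] and for heterogeneous cells in [1], which leaves the case $K,L>1$ open. The closest later work is by Tsopelakos and Fellouris, who proved first-order optimality of probabilistic rules [5] and of ordering rules [6] for heterogeneous cells, several probes and arbitrary bounds on the number of targets. Their ordering rules read one rank for each probe assigned by rank, and in general randomize over up to two cells. Theorem 1 removes both requirements. Their formulation also allows non-integer average budgets and two separate error constraints, which we do not treat. It does not include matroid constraints.

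Kartik, Nayyar and Mitra [7] gave deterministic optimal rules for general fixed-horizon problems, using the numerical values of the whole posterior. Terms beyond the first order are studied in [8]–[10]. The name "top-two" is borrowed from best-arm identification [11], where the rule samples one of two candidate arms.

Our tools are known: McNaughton's wrap-around schedule [12], the cycle lemma of Dvoretzky and Motzkin [13], a theorem of van den Heuvel and Thomassé on matroids [14], and fluid limits as used in queueing [15], [16]. To our knowledge, the use of the wrap-around schedule as a feedback table and the clock mechanism are new.

## II. Problem Formulation

Under hypothesis $H_{\mathcal D}$ the targets occupy the set $\mathcal D\subseteq\{1,\dots,M\}$. This set belongs to a given family $\mathcal H$ and has prior probability $\pi_{\mathcal D}>0$. Until Section V, $\mathcal H$ consists of all sets of size $L$ and each step probes $K$ cells, where $1\le K,L<M$.

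Observations are independent across cells and over time. The distributions $f_k$ and $g_k$ are known, distinct and mutually absolutely continuous, and $\log(g_k/f_k)$ has finite variance under both. Under $H_{\mathcal D}$ the *speed* of cell $k$ is the Kullback–Leibler divergence
$$s_k=\begin{cases}D(g_k\|f_k),&k\in\mathcal D,\\ D(f_k\|g_k),&k\notin\mathcal D.\end{cases}$$

A test $\Gamma$ consists of a selection rule, a stopping time $\tau$ and a decision $\delta$. All three may be randomized and may depend on the entire past. With a cost $c$ per step, the Bayes risk is
$$R(\Gamma)=\sum_{\mathcal D}\pi_{\mathcal D}\big[\mathbf P_{\mathcal D}(\delta\ne\mathcal D)+c\,\mathbf E_{\mathcal D}\tau\big].$$
A test is *asymptotically optimal* if $R(\Gamma)\sim\inf_{\Gamma'}R(\Gamma')$ as $c\to0$.

Let $X=\{x\in[0,1]^M:\sum_kx_k\le K\}$. Write $x(A)=\sum_{k\in A}x_k$, and let $\triangle$ denote symmetric difference. Chernoff's rate under $H_{\mathcal D}$ is
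$$I_{\mathcal D}=\max_{x\in X}\ \min_{\mathcal D'\in\mathcal H\setminus\{\mathcal D\}}\ \sum_{k\in\mathcal D\triangle\mathcal D'}s_kx_k .\tag{1}$$
For $L=1$ this is the rate $I_m^*$ of [1].

Let $S_k(n)$ be the sum of the LLRs $\log(g_k/f_k)$ observed from cell $k$ by time $n$. Up to a common term, the log-likelihood of $H_{\mathcal D}$ is $\Lambda_{\mathcal D}(n)=\sum_{k\in\mathcal D}S_k(n)$. The *leader* and the *runner-up* are the hypotheses with the largest and second largest log-likelihoods. Ties are broken by any fixed order.

**Definition 1.** A *table* $T$ assigns an allowed set of cells to each ordered pair of distinct hypotheses. Its *top-two test* probes $T(\text{leader},\text{runner-up})$ at each step. It stops when their log-likelihoods differ by at least $-\log c$, and declares the leader. The table is *separating* if $T(\mathcal D,\mathcal D')$ always meets $\mathcal D\triangle\mathcal D'$.

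Tables do not depend on $c$.

## III. The Deterministic Wrap-Around Policy

We fix a leader $\mathcal D$ and construct the entries $T(\mathcal D,\cdot)$. We call $\mathcal D$ and its complement the two *sides*.

### A. Probing Frequencies

The minimum in (1) equals $\min_{k\in\mathcal D}s_kx_k+\min_{k\notin\mathcal D}s_kx_k$. Lowering a coordinate keeps $x$ in $X$, so it suffices to consider vectors of the form
$$x_k=G/s_k\quad(k\in\mathcal D),\qquad x_k=F/s_k\quad(k\notin\mathcal D).\tag{2}$$
Thus $I_{\mathcal D}$ is the maximum of $G+F$ over the polygon of pairs $(G,F)$ for which $x\in X$. Choose a maximizing vertex. We name the sides $P$ and $Q$ as follows, and write $R_P,R_Q$ for their rates, which are $G$ and $F$ in some order.

*Case 1: one rate is zero.* Let $P$ be the side with positive rate. Put $Z=\emptyset$ and $x^\epsilon=x$.

*Case 2: both rates are positive.* At a vertex at least two constraints are tight. Hence $x_k=1$ for some $k$. Let $P$ be a side containing such a cell, and call the members of $Z=\{k\in P:x_k=1\}$ the *clock cells*. For small $\epsilon>0$ put
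$$x_k^\epsilon=\begin{cases}1,&k\in Z,\\ (1+\epsilon)x_k,&k\in P\setminus Z,\\ (1-\beta\epsilon)x_k,&k\in Q,\end{cases}\qquad \beta=\frac{x(P\setminus Z)}{x(Q)}.\tag{3}$$
The total is unchanged, and $x^\epsilon\in X$ when $\epsilon$ is small.

### B. The Table

Lay arcs of these lengths end to end on the circle $\mathbb R/\mathbb Z$:
$$\theta_k^\epsilon=\sum_{l<k}x_l^\epsilon,\qquad J_k^\epsilon=[\theta_k^\epsilon,\theta_k^\epsilon+x_k^\epsilon)\pmod 1 .$$
The total length is at most $K$, so no point is covered more than $K$ times. Define
$$B_k=\{l:\theta_k^\epsilon\in J_l^\epsilon\}.\tag{4}$$
The endpoints are affine functions of $\epsilon$. Hence $B_k$ is the same set for all sufficiently small $\epsilon>0$, and this is the set we use. If it has fewer than $K$ cells, we complete it in any fixed way.

A runner-up $\mathcal D'$ differs from $\mathcal D$ in a cell $p\in P$ and a cell $q\in Q$. If it differs in more cells, take the lowest index on each side. The *wrap-around table* is
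$$T(\mathcal D,\mathcal D')=\begin{cases}B_p,&p\notin Z,\\ B_q,&p\in Z.\end{cases}\tag{5}$$
It is separating, because $k\in B_k$ whenever $x_k>0$. Each entry can be computed from the speeds in $O(M)$ operations, so the table need not be stored.

### C. An Example

Take $M=6$, $K=3$ and $L=1$. Let cell 6 be the leader, with speeds $s=(7,10,14,14,35,2)$. Then $(G,F)=(0.2,7)$, $x=(1,0.7,0.5,0.5,0.2,0.1)$ and $Z=\{1\}$. The entries are:

| Second-ranked cell | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Cells probed | 1, 3, 6 | 1, 2, 3 | 1, 3, 4 | 1, 2, 4 | 1, 3, 5 |

This $K$ is exceptional for DGFi, whose rate is $7$. The table attains the optimal rate $7.2$, although the required frequency $0.1$ of probing the target appears nowhere in it.

## IV. Performance Analysis

**Theorem 1.** *Under the assumptions of Section II, for all $1\le K,L<M$, the top-two test $\Gamma_{\rm W}$ of the table (5) satisfies*
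$$R(\Gamma_{\rm W})\ \sim\ -c\log c\,\sum_{\mathcal D}\frac{\pi_{\mathcal D}}{I_{\mathcal D}}\ \sim\ \inf_\Gamma R(\Gamma)\qquad(c\to0).\tag{6}$$

The proof uses two lemmas. The first replaces the random process by a deterministic one, in which $y_k(t)$ is the rescaled number of probes of cell $k$.

**Definition 2.** A *fluid path* of a table $T$ under $H_{\mathcal D}$ is a Lipschitz map $y:[0,1]\to\mathbb R^M$ with $y(0)=0$ such that, with
$$z_k=s_ky_k,\qquad \Delta(t)=\min_{\mathcal D'\ne\mathcal D}\sum_{k\in\mathcal D\triangle\mathcal D'}z_k(t),$$
the following hold.

- (F1) $\Delta(t)>0$ for every $t>0$.
- (F2) For almost every $t$ there is a probability vector $\nu$, supported on the sets $\mathcal D'$ that attain $\Delta(t)$, such that $\dot y_k(t)=\sum_{\mathcal D'}\nu_{\mathcal D'}\mathbf 1\{k\in T(\mathcal D,\mathcal D')\}$ for all $k$.

**Lemma 1.** *Let $T$ be separating. If for every $\mathcal D$ every fluid path under $H_{\mathcal D}$ has $\Delta(1)\ge I_{\mathcal D}$, then the top-two test of $T$ satisfies (6). This also holds in the settings of Section V.*

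*Proof:* See Appendix A. ∎

The second lemma is a form of the cycle lemma [13]. Let $\mu$ be a probability measure on the circle with finite support. Call a point $\theta$ *good* if $\mu([\theta,\theta+\ell))\ge\ell$ for all $\ell\in[0,1]$.

**Lemma 2.** *(a) Some atom of $\mu$ is good. (b) If $\theta$ is good and $\mu([\theta,\theta+\ell))=\ell$, then $\theta+\ell$ is good.*

*Proof:* Extend $h(\theta)=\mu([0,\theta))-\theta$ from $[0,1]$ to a function of period 1. Then
$$h(\theta+\ell)-h(\theta)=\mu([\theta,\theta+\ell))-\ell .$$
The good points are therefore the minimizers of $h$, which gives (b). The function $h$ is lower semicontinuous, so it has a minimizer. It strictly decreases just to the right of any point that is not an atom, which gives (a). ∎

For a set $P$ of cells, write $z_P=\min_{k\in P}z_k$. For $k\in P$ the function $z_k-z_P$ is nonnegative and Lipschitz, so for almost every $t$,
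$$z_k(t)=z_P(t)\quad\Longrightarrow\quad \dot z_k(t)=\dot z_P(t).\tag{7}$$

*Proof of Theorem 1:* Fix $\mathcal D$ and a fluid path. We have $\Delta=z_P+z_Q$. By Lemma 1 it suffices to prove $z_P(1)\ge R_P$ and $z_Q(1)\ge R_Q$.

Consider a time $t>0$ at which (F2) and (7) hold. Since $\Delta(t)>0$, each $\mathcal D'$ in the support of $\nu$ differs from $\mathcal D$ in exactly one cell on each side, and that cell minimizes $z_k$ on its side. Let $\mu_k$ be the $\nu$-probability that (5) selects the index $k$. Call $k$ *active* if $\mu_k>0$.

Place mass $\mu_k$ at $\theta_k^\epsilon$ to obtain a measure $\mu$ on the circle. By (4) and (F2), $\dot y_l\ge\mu(J_l^\epsilon)$ for all $l$. Lemma 2(a) therefore gives, for every small $\epsilon$, an active cell $k$ with $\dot y_k\ge x_k^\epsilon$. An active cell is a minimizer on its side, so by (7),
$$\dot z_{\text{side of }k}\ \ge\ s_kx_k^\epsilon .\tag{8}$$

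*The side $P$.* Clock cells belong to every entry, so $z_k(t)=R_Pt$ for $k\in Z$. If a cell of $Q$ is active, then by (5) a clock cell is a minimizer on $P$, and (7) gives $\dot z_P=R_P$. Otherwise the cell in (8) lies in $P$, and $\dot z_P\ge R_P$. Hence $z_P(t)\ge R_Pt$ for all $t$. This settles Case 1, where $R_Q=0$.

*The side $Q$.* In Case 2 a clock cell exists, so also $z_P(t)\le R_Pt$. Thus $\dot z_P=R_P$ almost everywhere. The cell in (8) cannot lie in $P\setminus Z$, since (3) would then give $\dot z_P\ge(1+\epsilon)R_P$. It cannot lie in $Z$, since (5) never selects the index of a clock cell. So it lies in $Q$, and
$$\dot z_Q\ge(1-\beta\epsilon)R_Q .$$
The table, and hence the fluid path, does not depend on the small parameter $\epsilon$. Letting $\epsilon\to0$ gives $\dot z_Q\ge R_Q$ almost everywhere. ∎

For $L=1$ and $2\le K\le M-2$, the leader alone would not be enough. While the leader $m$ is correct, a deterministic rule that sees only the leader repeats one set, and this set misses some empty cell. The evidence against that cell then grows at rate at most $s_m$, which is less than $I_{\{m\}}$.

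## V. Extension to Matroid Constraints

Suppose now that the probed set may be any independent set of a loopless matroid on the cells, with rank function $r$. This covers separate budgets for groups of cells. It also covers $K$ sensors that each probe one cell per step and can each reach only certain cells. The rate $I_{\mathcal D}$ is defined by (1) with
$$X=\{x\ge0:\ x(A)\le r(A)\text{ for all }A\},$$
the convex hull of the indicator vectors of independent sets.

**Theorem 2.** *Keep the distributional assumptions of Section II, and let the probing constraint be a loopless matroid. Suppose that $\mathcal H$ consists either of*

*(a) all singletons, or*

*(b) all sets $\mathcal D$ with $L_1\le|\mathcal D|\le L_2$, where $0\le L_1<L_2\le M$.*

*Then some top-two test satisfies (6).*

*Proof:* Appendix B gives the details. The arcs of Section III are replaced by arcs whose cover sets are all independent, which exist by [14]. In (a), the clock may have to be a set of cells that exhausts its rank. We arrange the arcs of this set in a chain that ends where the target's arc begins. Lemma 2(b) then carries a good point along the chain to the target. ∎

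## VI. Comparison with General Active Hypothesis Testing

Definition 1 makes sense for any finite set of hypotheses and experiments, with experiments as the table entries. Some optimal mixture always uses at most as many experiments as there are alternatives, so a table has enough entries to list them. Even so, top-two tests can fail.

Consider four cells on a line and four overlapping beams. Under $H_0$ there is no target, and under $H_j$ the target is in cell $j$. Beam $a$ returns a standard Gaussian vector in $\mathbb R^4$, whose $j$th coordinate is shifted by $\sqrt{2A_{aj}}$ under $H_j$, where
$$A=\begin{pmatrix}7&2&0&0\\4&3&2&0\\0&2&3&4\\0&0&2&7\end{pmatrix}.\tag{9}$$
The divergence from $H_0$ to $H_j$ under beam $a$ is $A_{aj}$. Every row sums to 9, so a mixture $w$ of beams has $\min_j\sum_aw_aA_{aj}\le9/4$, with equality only if all four sums equal $9/4$. Since $\det A=-27$, equality holds exactly for $w=(1,5,5,1)/12$. Chernoff's rate under $H_0$ is thus $9/4$, and the randomized test of [3] attains it.

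**Theorem 3.** *In the problem (9), every top-two test satisfies*
$$\liminf_{c\to0}\frac{\mathbf E_0\tau}{-\log c}>\frac49 .$$

*Proof:* The optimal rate requires all four beams. We show in Appendix C that, whatever the table, with positive probability some beam is used only finitely often. ∎

## VII. Conclusion

With a budget of $K$ probes per step, the names of the two most likely hypotheses suffice for first-order optimal deterministic search among heterogeneous cells. In general active testing they do not. We have not settled the case of a known number $L\ge2$ of targets under a general matroid. We also do not know whether a deterministic function of the complete ranking attains Chernoff's rate in every finite problem.

## Appendix A: Proof of Lemma 1

### A. Lower Bound

Let $N_k(n)$ be the number of probes of cell $k$ by time $n$. It suffices to consider tests with $R(\Gamma)=O(-c\log c)$. Such a test has finite expected length, and its largest error probability $\alpha$ is $O(-c\log c)$. Wald's identity and the data-processing inequality for the event $\{\delta=\mathcal D\}$ (see [17, Lemma 1]) give, for every $\mathcal D'\neq\mathcal D$,
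$$\sum_{k\in\mathcal D\triangle\mathcal D'}s_k\,\mathbf E_{\mathcal D}N_k(\tau)\ \ge\ (1-\alpha)\log\frac1\alpha-\log2 .$$
The vector $(\mathbf E_{\mathcal D}N_k(\tau)/\mathbf E_{\mathcal D}\tau)_k$ lies in $X$. By (1), $I_{\mathcal D}\,\mathbf E_{\mathcal D}\tau\ge(1-o(1))(-\log c)$.

### B. Error Probability

When the top-two test declares $\mathcal D'\ne\mathcal D$, we have $\Lambda_{\mathcal D'}-\Lambda_{\mathcal D}\ge-\log c$. A change of measure gives $\mathbf P_{\mathcal D}(\delta=\mathcal D')\le c$. Errors therefore contribute $O(c)$ to the risk.

### C. Detection Time

Fix the true set $\mathcal D$ and run the selection rule without stopping. Draw in advance an infinite sequence of observations for each cell. Let $W_k(i)$ be the centered sum of the first $i$ LLRs of cell $k$, with the sign reversed if $k\notin\mathcal D$. Put $e(n)=\max_k\max_{i\le n}|W_k(i)|$. Then
$$\Lambda_{\mathcal D}(n)-\Lambda_{\mathcal D'}(n)=\sum_{k\in\mathcal D\triangle\mathcal D'}\big[s_kN_k(n)+W_k(N_k(n))\big].\tag{10}$$

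*Claim.* For each $\epsilon\in(0,I_{\mathcal D})$ there are $\eta>0$ and $n_0$ such that, if $n\ge n_0$ and $e(n)\le\eta n$, then (10) is at least $(I_{\mathcal D}-\epsilon)n$ for every $\mathcal D'\ne\mathcal D$.

Suppose not. Then there are integers $n\to\infty$, and for each an outcome, such that $e(n)=o(n)$ and the minimum of (10) is below $(I_{\mathcal D}-\epsilon)n$. Let $U_{\mathcal D'}(i)$ count the steps up to time $i$ that were taken with leader $\mathcal D$ and runner-up $\mathcal D'$. By the Arzelà–Ascoli theorem, along a subsequence,
$$N_k(\lfloor nt\rfloor)/n\to y_k(t),\qquad U_{\mathcal D'}(\lfloor nt\rfloor)/n\to u_{\mathcal D'}(t)$$
uniformly on $[0,1]$, with nondecreasing Lipschitz limits. The expression (10), evaluated at $\lfloor nt\rfloor$ and divided by $n$, converges uniformly to $\sum_{k\in\mathcal D\triangle\mathcal D'}z_k(t)$. Hence $\Delta(1)\le I_{\mathcal D}-\epsilon$. We obtain a contradiction by showing that $y$ is a fluid path.

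*(F1).* Suppose $\Delta(t_0)=0$ for some $t_0>0$. Then some $\mathcal D_0\ne\mathcal D$ has log-likelihood within $o(n)$ of $\Lambda_{\mathcal D}$, uniformly up to time $nt_0$. During this period the leader and the runner-up both have log-likelihood at least $\min(\Lambda_{\mathcal D},\Lambda_{\mathcal D_0})\ge\Lambda_{\mathcal D}-o(n)$. By (10), there is $b_n=o(n)$ such that every cell in which either of them differs from $\mathcal D$ has so far been probed at most $b_n$ times. The table is separating, so every step in this period probes such a cell. At most $M(b_n+1)=o(n)$ steps can do so, which contradicts $t_0>0$.

*(F2).* By (F1), for each $t>0$ and all large $n$, the leader is $\mathcal D$ throughout $[nt,n]$. Thus, almost everywhere, $\nu_{\mathcal D'}=\dot u_{\mathcal D'}$ is a probability vector and gives the required formula for $\dot y$. If $\mathcal D'$ does not attain $\Delta(t)$, then by uniform convergence it is not the runner-up at rescaled times near $t$. So $u_{\mathcal D'}$ is constant near $t$. This proves the claim.

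Put $n_c=\max\{n_0,\lceil-\log c/(I_{\mathcal D}-\epsilon)\rceil\}$. By the claim, $\tau>n\ge n_c$ implies $e(n)>\eta n$. Therefore
$$\mathbf E_{\mathcal D}\tau\le n_c+\sum_{n\ge1}\mathbf P_{\mathcal D}(e(n)>\eta n).$$
For large $n$, the inequalities of Ottaviani and Chebyshev bound the $n$th term by $2\sum_k\mathbf P_{\mathcal D}(|W_k(n)|>\eta n/2)$. The increments have mean zero and finite variance, so these bounds are summable by the Hsu–Robbins theorem [18]. The sum does not depend on $c$, and $\epsilon$ is arbitrary. Hence $\mathbf E_{\mathcal D}\tau\le(1+o(1))(-\log c)/I_{\mathcal D}$, and (6) follows. ∎

## Appendix B: Proof of Theorem 2

### A. Arcs with Independent Cover Sets

Given one half-open arc for each element of a matroid, the *cover set* of a point is the set of elements whose arcs contain it. We use the following result [14, Thm. 2.1].

*Let a loopless matroid carry nonnegative integer weights $\omega$, and let $N$ be a positive integer with $\omega(A)\le N\,r(A)$ for all $A$. Then each element $k$ can be given $\omega(k)$ cyclically consecutive points of $\mathbb Z/N\mathbb Z$ so that the elements containing any one point form an independent set.*

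**Lemma 3.** *Consider a loopless matroid on $E$ and a vector $x\ge0$ with $x(A)\le r(A)$ for all $A\subseteq E$.*

*(a) There are arcs of lengths $x_k$ on $\mathbb R/\mathbb Z$ whose cover sets are all independent.*

*(b) Suppose also that $x>0$, that $x(E)=r(E)$, and that $x(A)<r(A)$ for nonempty proper subsets $A$. Then the arcs can be laid end to end, in some order, starting from $0$.*

*Proof:* Independence of all cover sets is preserved when the starting points and lengths converge. Indeed, at a point that is not an endpoint of a limiting arc, the cover set is eventually equal to the limiting one. At an endpoint, the limiting cover set equals that of the points just to its right.

For (a), apply the cited result to $\omega(k)=\lfloor Nx_k\rfloor$, rescale to the unit circle, and take a convergent subsequence as $N\to\infty$.

Part (b) is trivial if $|E|=1$. Otherwise approximate $x$ by vectors $x'$ that satisfy the same hypotheses and have $x'(A)\notin\mathbb Z$ for all nonempty proper $A$. Take arcs for $x'$ from (a). Their cover sets have size at most $r(E)$ and average size $r(E)$, so all have size $r(E)$. Hence at each point as many arcs end as begin.

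Matching ends to beginnings splits the arcs into closed chains, each of integer total length. By the choice of $x'$ there is only one chain. Rotate it to start at $0$, and let $x'\to x$ along a sequence on which the order of the arcs is constant. ∎

By Lemma 1, it remains to construct separating entries $T(\mathcal D,\cdot)$ whose fluid paths have $\Delta(1)\ge I_{\mathcal D}$. Below, $B_k$ is the cover set of the starting point of arc $J_k$, with no cells added. Active cells and the measure $\mu$ are defined as in Section IV, so that $\dot y_l=\mu(J_l)$.

### B. An Unknown Number of Targets

Let $P$ be the complement of $\mathcal D$ if $|\mathcal D|=L_1$, the set $\mathcal D$ if $|\mathcal D|=L_2$, and the set of all cells otherwise. Changing the state of one cell of $P$ gives another member of $\mathcal H$. Conversely, every other member differs from $\mathcal D$ in some cell of $P$. Hence $\Delta=z_P$. For the same reason, the vector with $x_k=I_{\mathcal D}/s_k$ on $P$ and $x_k=0$ elsewhere lies in $X$.

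Take arcs for $x$ from Lemma 3(a). Put $T(\mathcal D,\mathcal D')=B_k$, where $k$ is the first cell of $P\cap(\mathcal D\triangle\mathcal D')$. These entries are separating. An active cell $k$ has $z_k\le\Delta=z_P$, so it is a minimizer on $P$. Lemma 2(a) and (7) give $\dot z_P\ge I_{\mathcal D}$ almost everywhere.

### C. One Target

Let $\mathcal D=\{m\}$, and let $P$ be the set of the other cells. Choose a maximizing vertex $(G,F)$ and define $x$ by (2).

If $F=0$, then $x_m=1$ and the constant entry $\{m\}$ suffices. If $F>0$ and $x_m\in\{0,1\}$, take arcs from Lemma 3(a) and put $T(\{m\},\{j\})=B_j$. Then $z_m(t)=Gt$, while Lemma 2(a) and (7) give $z_P(t)\ge Ft$. Assume from now on that $F>0$ and $0<x_m<1$.

*Blocks.* Call a set $A$ *tight* if $x(A)=r(A)$. Take a maximal chain $\emptyset=A_0\subset A_1\subset\dots\subset A_h$ of tight sets. For $1\le i\le h$, give the *tight block* $E_i=A_i\setminus A_{i-1}$ the matroid with rank function
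$$r_i(A)=r(A\cup A_{i-1})-r(A_{i-1}).$$
Give the set $E_0$ of the remaining cells the rank function $r_0(A)=r(A\cup A_h)-r(A_h)$. These matroids are successive minors, so a union of independent sets, one from each, is independent in the original matroid.

For $i\ge1$ we have $x(E_i)=r_i(E_i)$. By maximality of the chain, $x(A)<r_i(A)$ for every nonempty proper $A\subset E_i$, and $x(A)<r_0(A)$ for every nonempty $A\subseteq E_0$. Since $x>0$, the minors are loopless. Moreover, any small change of $x$ that preserves the totals of the tight blocks keeps $x$ in the polytope of each minor, and hence in $X$.

It follows that $m\notin E_0$, since otherwise $G$ could be increased. Let $E_*$ be the tight block containing $m$. There must be another tight block. If there were none, $(G,F)$ could move in both directions along the line on which $x(E_*)$ is constant, and it would not be a vertex. Let $Z\ne\emptyset$ be the union of the tight blocks other than $E_*$.

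*The table.* For small $\epsilon>0$ put
$$x_j^\epsilon=x_j\ \ (j\in Z),\qquad x_j^\epsilon=(1+\epsilon)x_j\ \ (j\in P\setminus Z),\qquad x_m^\epsilon=x_m-\epsilon\,x(E_*\setminus\{m\}).$$
Use Lemma 3(b) on each block in $Z$, and Lemma 3(a) on $E_0$ and on $E_*$. Rotate the arcs of $E_*$ so that $J_m^\epsilon$ starts at $0$. All cover sets are independent.

There are finitely many possible families $(B_j)_{j\in P}$, so one of them occurs along a sequence $\epsilon\to0$. We use only this sequence, and put $T(\{m\},\{j\})=B_j$. This entry contains $j$, so it is separating.

*Fluid paths.* As before, Lemma 2(a) and (7) give $z_P(t)\ge Ft$. That is, $y_j(t)\ge x_jt$ for all $j\in P$. On the other hand, every entry contains at most $r_i(E_i)=x(E_i)$ cells of a tight block $E_i$, so $\sum_{j\in E_i}y_j(t)\le x(E_i)t$. Therefore
$$y_j(t)=x_jt\quad(j\in Z),\qquad z_P(t)=Ft.\tag{11}$$

At almost every $t$, Lemma 2(a) gives an active cell $k$ whose arc starts at a good point. Then $\dot y_k\ge x_k^\epsilon$, whereas (7) and (11) give $\dot y_k=x_k$. Hence $k\in Z$.

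By (11), $\mu(J_j^\epsilon)$ equals the length of $J_j^\epsilon$ for every $j\in Z$. Apply Lemma 2(b) to the arc of $k$, and then to each later arc of its block. The last arc ends at $0$, because the block has integer total length. So $0$ is good, and
$$\dot y_m=\mu(J_m^\epsilon)\ge x_m^\epsilon .$$
Letting $\epsilon\to0$ gives $z_m(1)\ge G$. Thus $\Delta(1)\ge G+F=I_{\mathcal D}$. ∎

## Appendix C: Proof of Theorem 3

Work under $H_0$ and run the selection rule without stopping. Let $\xi_j(n)$ be the LLR of $H_0$ against $H_j$. Beam $a$ adds independent $\mathcal N(A_{aj},2A_{aj})$ variables to the four coordinates of $\xi$. Let $N_a(n)$ count the uses of beam $a$. Drawing the observations of each beam in advance, we have
$$\Big|\xi_j(n)-\xi_j(0)-\sum_aN_a(n)A_{aj}\Big|\le e(n).\tag{12}$$
Here $e(n)$ is nondecreasing, depends only on these observations, and is $o(n)$ almost surely.

### A. Reduction

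Let $\Omega_0$ be the event that some beam is used only finitely often. By compactness and the uniqueness of the optimal mixture, mixtures that omit a beam have rate at most some $v\in(0,9/4)$.

The gap between the two largest log-likelihoods equals $\min_j\xi_j(n)$ when $H_0$ leads, and is at most $e(n)$ otherwise. It is therefore at most $9n/4+o(n)$ almost surely, and at most $vn+o(n)$ on $\Omega_0$. So $\liminf_{c\to0}\tau/(-\log c)$ is at least $4/9$ almost surely, and at least $1/v$ on $\Omega_0$. By Fatou's lemma it suffices to show that $\mathbf P_0(\Omega_0)>0$.

### B. Reaching a Prescribed State

Fix a product of open intervals in $(0,\infty)^4$. Suppose that the coordinates in a nonempty set $U$ are zero and the others lie in their intervals. This holds initially with $U=\{1,2,3,4\}$. The hypotheses $H_0$ and $H_j$, $j\in U$, tie for the lead, so the next beam is determined by $U$.

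If the row of that beam vanishes on $U$, then with positive probability the other coordinates stay positive forever. The same beam is then repeated forever, and we are done. Otherwise, with positive probability, one step leads to the same situation with a smaller set $U$. We may thus assume that $\xi$ enters any prescribed open box in $(0,\infty)^4$ with positive probability. We restart time there.

### C. Traps

Let $a(j)$ be the entry for leader $H_0$ and runner-up $H_j$. Start with all coordinates above a large number $b$. Each $e^{-\xi_j}$ is a martingale under any selection rule. By the maximal inequality, with probability at least $1-4e^{-b}$ no coordinate ever falls by $b$. On that event $H_0$ always leads, and the test uses beam $a(j)$ for a smallest coordinate $j$.

We are therefore done if the map $a$ omits a beam. We are also done if $A_{a(j),j}=0$ for some $j$: start with the other coordinates more than $b$ above $\xi_j$, and beam $a(j)$ is used forever.

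By (9), five permutations remain. For each we list a set $V$ of coordinates and a positive combination of the rows $A_{a(j)}$, $j\in V$. The combination is constant on $V$ and strictly larger outside $V$.

| $(a(1),\dots,a(4))$ | $V$ | Combination of rows |
|---|---|---|
| $(2,1,4,3)$ | $\{2,3\}$ | $A_1+A_4=(7,2,2,7)$ |
| $(1,2,4,3)$ | $\{2,3\}$ | $2A_2+A_4=(8,6,6,7)$ |
| $(2,1,3,4)$ | $\{2,3\}$ | $A_1+2A_3=(7,6,6,8)$ |
| $(1,3,2,4)$ | $\{3,4\}$ | $5A_2+2A_4=(20,15,14,14)$ |
| $(1,2,3,4)$ | $\{2,3,4\}$ | $3A_2+A_3+A_4=(12,11,11,11)$ |

Start with $\xi_j\in(b,b+1)$ for $j\in V$ and $\xi_k\in(2b+1,2b+2)$ for $k\notin V$. Consider the auxiliary process that always uses $a(j)$ for the smallest coordinate $j$ within $V$. Let $i=\min V$ and $\rho(n)=1+2e(n)$. We claim that there are absolute constants $\gamma,C>0$ such that, for all $n$ and all $k\notin V$,
$$\xi_k(n)-\xi_i(n)\ \ge\ b+\gamma n-C\rho(n).\tag{13}$$

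*The first four permutations.* Write $V=\{i,j\}$ and $d(n)=\sum_aN_a(n)(A_{ai}-A_{aj})$. In each case, beam $a(i)$ increases $d$ and beam $a(j)$ decreases it, by at most 7. By (12), beam $a(j)$ is used when $d>\rho$, and beam $a(i)$ is used when $d<-\rho$. Induction gives $|d(n)|\le\rho(n)+7$. The two counts sum to $n$, so they are in the listed proportion up to $O(\rho(n))$. This gives (13).

*The identity permutation.* When beam 3 is chosen, we have $\xi_3\le\xi_2$ and $\xi_3\le\xi_4$. By (12),
$$N_2-N_3-2N_4\ge-\rho,\qquad -2N_2+N_3+5N_4\ge-\rho .$$
Five times the first inequality plus twice the second gives $3N_3\le N_2+7\rho$. When beam 4 is chosen, we have $\xi_4\le\xi_2$, so $7N_4\le3N_2+\rho$. Since $N_2$ and $\rho$ are nondecreasing, at all times
$$N_3\le\tfrac13N_2+O(\rho),\qquad N_4\le\tfrac37N_2+O(\rho).$$
The three counts sum to $n$, so $N_2\ge n/2-O(\rho)$. The accumulated drift of $\xi_1-\xi_2$ is $N_2-2N_3\ge n/6-O(\rho)$. This gives (13).

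Since $\rho(n)=o(n)$ almost surely, the right side of (13) is positive for all $n$ with probability tending to 1 as $b\to\infty$. For large $b$, with probability at least $1/2$ this holds and no coordinate of the auxiliary process ever falls by $b$. On that event $H_0$ always leads and no coordinate outside $V$ is ever the smallest. The actual process then coincides with the auxiliary one, which omits a beam. Hence $\mathbf P_0(\Omega_0)>0$. ∎
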